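# Feature Connectivity Governs Zero-Shot Transfer in Overparameterized Multi-Domain Embedding Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoders for several domains are often trained on a few pairs of domains and then compared on pairs never seen together. Existing explanations of this zero-shot transfer control the rank, assume properties of the trained representation, or start from weights that are already aligned. We analyze gradient flow from small random initialization, for linear encoders of unrestricted width. Suppose first that the domains have common principal axes, as in the neural race reduction of Saxe et al. (2022). Barring accidental ties, we compute the limit for every pairing graph and every rank. A feature transfers between two domains exactly when a path of domains that all carry it joins them. Without common axes, transfer still holds for all nearly isometric domains on regular, connected, non-bipartite graphs. In general, however, connectivity is insufficient. On an open set of three-domain problems whose data identify the unseen pair, training reaches zero loss and learns a mirror image of that pair. Our proofs build on the connectivity-induced invariant manifolds of Bai et al. (2024).

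## 1 Introduction

Models with a shared embedding space can relate domains that were never paired in training. Examples include zero-shot translation (Johnson et al., 2017) and emergent alignment between modalities (Girdhar et al., 2023). The usual explanation is transitivity: if the graph of trained pairs is connected, all encoders must agree. This argument fails for wide embeddings. Each trained pair can be fitted in its own subspace, so zero training loss says nothing about the other pairs.

Existing theory avoids this difficulty in three ways. Simchowitz et al. (2023) and Schug et al. (2024) analyze minimizers whose dimension is controlled. Che and Eysenbach (2025) make assumptions about the learned representations. Saxe et al. (2022) solve the dynamics from weights whose singular vectors already agree across the network, and support the extension to random weights by simulation. One question is left open by all of them.

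> *When does gradient training of overparameterized encoders, from independent random weights, transfer along the graph of trained pairs?*

We study it for linear encoders, using an idea of Bai et al. (2024) from matrix completion. There, connected components of the data induce invariant manifolds, and training passes through a hierarchy of such manifolds. Here the relevant graph depends on the feature, and the components of different features interact through the shared embedding space.

Our contributions are as follows.

(i) **An exact criterion for commuting domains.** When the domains share principal axes, we determine the random limit of the embeddings as the initialization vanishes. This gives a necessary and sufficient condition for transfer. It also removes the aligned-initialization hypothesis from the neural race prediction for two-layer multi-domain networks (Thm. 1 and Cor. 1).

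(ii) **Transfer without common axes.** On regular, connected, non-bipartite graphs, every problem with nearly isometric domains is recovered exactly in the limit (Thm. 2).

(iii) **An obstruction that the graph cannot detect.** On one such graph there is also an open set of identifiable problems for which two domains are embedded with opposite orientations (Thm. 3).

None of these results assumes that training converges or that intermediate plateaus are optimal.

## 2 Related works

**Transfer to unseen pairs.** Simchowitz et al. (2023) treat combinatorial distribution shift as completion of a missing block. Schug et al. (2024) identify modular teachers from connected task supports when the student is not overparameterized. Zheng et al. (2026) give a dedicated estimator for blockwise missing data. These works show that transfer is possible, but do not determine which interpolating solution unconstrained training selects. The closest work is Saxe et al. (2022). Our Assump. 1 corresponds to their mutual diagonalizability assumption. Their main example also has a shared middle layer, which we do not treat.

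**Small-initialization dynamics.** Li et al. (2021) relate gradient flow to greedy low-rank learning under assumptions on the trajectory. Bai et al. (2024) identify the role of connectivity, and obtain minimum rank provided each invariant manifold is optimized. Recovery theorems without such assumptions use restricted isometry (Stöger and Soltanolkotabi, 2021; Jin et al., 2023) or random entries (Ma and Fattahi, 2024). Neither applies when whole blocks are missing. Shin and Yun (2026) solve block-diagonal problems at every depth for a deterministic family of initializations.

**Techniques that we borrow.** Lem. A.2 is a variant of the escape estimate of Li et al. (2021). The decomposition in Lem. A.3 follows Stöger and Soltanolkotabi (2021). Gamarnik and Misra (2016) viewed positive rank-one completion as a consensus process, and Fattahi and Sojoudi (2020) related its landscape to connectivity and odd cycles. A determinant sign serves as an obstruction in Razin and Cohen (2020). Our width is large enough for that sign to change, so we protect it with an approximate version of the balancing law of Du et al. (2018).

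## 3 Preliminaries

**Multi-domain data.** There are $n$ domains. Domain $i$ observes $X_is+\text{noise}$, where $X_i\in\mathbb R^{d_i\times r}$ and the latent vector $s\in\mathbb R^r$ is centered with identity covariance. Noises are centered and independent, and each observation is whitened. The cross-covariance of domains $i$ and $j$ is $M_{ij}=X_iX_j^\top$. Pairs are trained with weights $\omega_{ij}=\omega_{ji}\ge0$. A weight $\omega_{ii}>0$ means that two independently corrupted views from domain $i$ are paired.

**Embedding model.** Domain $i$ has the encoder $x\mapsto Z_i^\top x$, with $Z_i\in\mathbb R^{d_i\times h}$. We stack the $Z_i$ into $Z$ and the $X_i$ into $X$, and write $W=ZZ^\top$.

**Loss function.** Up to an additive constant and a factor, the spectral contrastive loss (HaoChen et al., 2021) of the pair $(i,j)$ is $\|Z_iZ_j^\top-M_{ij}\|^2$. Matrix norms are Frobenius norms unless marked otherwise. We study

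$$
L(Z)=\frac14\sum_{i,j}\omega_{ij}\|Z_iZ_j^\top-M_{ij}\|^2,\qquad \dot Z=-\nabla L(Z)=R(Z)Z,\qquad Z(0)=\alpha Z^0. \tag{1}
$$

Here $R(Z)$ has blocks $\omega_{ij}(M_{ij}-Z_iZ_j^\top)$, and $Z^0$ has independent standard Gaussian entries. For bipartite weights, (1) is also least-squares training of a two-layer network that routes each encoder to selected decoders. A common rescaling of the $X_i$ only rescales $Z$ and time, so we impose no bound on them.

The pair $(i,j)$ *transfers* if $Z_i(\infty)Z_j(\infty)^\top\to M_{ij}$ as $\alpha\to0$. Constants in estimates as $\alpha\to0$ may depend on the problem and on $Z^0$.

## 4 Connectivity affects zero-shot transfer

**Definition 1 (Pairing Graph).** The graph $G$ has the domains as vertices and an edge $ij$ whenever $\omega_{ij}>0$. A loop counts as an edge and as an odd cycle.

**Assumption 1 (Commuting Domains).** The matrices $X_i^\top X_i$ commute. After a rotation of the latent space, $X_i^\top X_i=\operatorname{diag}(x_{1i}^2,\dots,x_{ri}^2)$ with $x_{ki}\ge0$.

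Domain $i$ *carries* feature $k$ if $x_{ki}>0$. In each domain, choose an orthonormal basis that extends the normalized nonzero columns of $X_i$. This preserves the law of $Z^0$. Each carried feature then has its own row $z_{ki}$ in $Z_i$.

**Definition 2 (Clusters).** Let $G_k$ be the subgraph induced by the domains carrying feature $k$. A *cluster* is a feature $k$ together with a connected component of $G_k$ that contains an edge. We merge clusters that have the same vertex set and the same strengths on it.

A cluster $c$ thus has a vertex set $V_c$, strengths $x_{c,i}$, and a multiplicity $m_c$. Its rows in domain $i$ form $Z_{c,i}\in\mathbb R^{m_c\times h}$, and these stack into $Z_c$. Rows in no cluster are *idle*. Two distinct clusters *touch* if an edge of $G$ joins their vertex sets.

By the Perron–Frobenius theorem, $A_c=(\omega_{ij}x_{c,i}x_{c,j})_{i,j\in V_c}$ has a simple largest eigenvalue $\lambda_c>0$ with a positive unit eigenvector $u_c$.

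For a running example, take the path $1-2-3$ with loops at $1$ and $3$ and unit weights. Let

$$
X_1=\begin{bmatrix}2&0\\0&\sqrt3\end{bmatrix},\qquad X_3=\begin{bmatrix}0&\sqrt2\\1&0\end{bmatrix},\qquad X_2=\eta B, \tag{2}
$$

where $\eta>0$ is small and $B$ is one of

$$
B_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad B_2=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad B_3=\begin{bmatrix}2&1\\1&2\end{bmatrix}.
$$

The pairing graph is the same in all three cases, and $(1,3)$ is never trained. Write the learned prediction as $Z_1Z_3^\top=X_1OX_3^\top$, so that transfer means $O\to I$.

## 5 Training dynamics in commuting and non-commuting cases

The following descriptions are consequences of the results and proofs below.

### 5.1 Commuting case

**A connected feature takes one direction.** With $B_2$, feature 1 first occupies a single embedding direction in all three domains. Feature 2 then occupies an orthogonal direction, and $O\to I$.

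**A disconnected feature takes several.** With $B_1$, the graph $G_2$ has the components $\{1\}$ and $\{3\}$. They choose independent uniform unit vectors $\xi,\xi'$ orthogonal to the direction of feature 1. Hence $O\to\operatorname{diag}(1,\langle\xi,\xi'\rangle)$, although $G$ is connected.

### 5.2 Non-commuting case

**Features are matched by strength.** With $B_3$, the first embedding direction captures the strongest feature of domain 1 and the strongest feature of domain 3. These are different latent features. The second direction captures the two remaining ones, and the end domains acquire opposite orientations.

**Extra width does not repair the error.** The weak middle domain is eventually fitted by small components in new directions. The loss reaches zero while $O$ stays close to a reflection.

## 6 Theoretical analysis of training dynamics and zero-shot transfer

### 6.1 Characterization of training dynamics

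This subsection uses Assump. 1. The scalar flow of a cluster $c$ is

$$
\dot\phi_i=\sum_{j\in V_c}\omega_{ij}(x_{c,i}x_{c,j}-\phi_i\phi_j)\phi_j,\qquad i\in V_c. \tag{3}
$$

**Proposition 1 (Cluster Invariant Manifolds).** (Proof in Appendix A.2.) *For each cluster fix orthonormal vectors $a_{c,l}\in\mathbb R^{m_c}$ and orthonormal vectors $b_{c,l}\in\mathbb R^h$, for $1\le l\le m_c$. Suppose the vectors $b$ of touching clusters are orthogonal. Then the set on which idle rows vanish and*

$$Z_{c,i}=\sum_l\phi_i^{c,l}\,a_{c,l}b_{c,l}^\top$$

*is invariant under (1). On it, each $\phi^{c,l}$ independently follows (3).*

Setting some of the $\phi^{c,l}$ to zero gives a hierarchy of invariant submanifolds.

If $V_c$ induces a non-bipartite graph, let $y_c=x_c$. If it induces a bipartite graph with sides $V_c^\pm$, let $y_{c,i}=\tau_c^{\pm1}x_{c,i}$ on $V_c^\pm$. Here $\tau_c>0$ is chosen so that $y_c$ has equal norms on the two sides.

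**Proposition 2 (Connectivity Gives Optimality).** (Proof in Appendix A.2.) *Flow (3) has a bounded solution $\phi_c$ on $\mathbb R$ with $\phi_c(t)=e^{\lambda_ct}u_c+O(e^{2\lambda_ct})$ as $t\to-\infty$. It converges exponentially to $y_c$ as $t\to\infty$.*

**Assumption 2 (No Accidental Ties).** Touching clusters have different values of $\lambda_c$.

**Remark.** For each pattern of carried features, Assump. 2 holds for almost all strengths. It always holds when $G$ is connected and the domains are rotated or rescaled copies of one another, because tied features are then merged.

List the clusters by decreasing $\lambda_c$, and define recursively

$$
g_c=\sum_{i\in V_c}u_{c,i}Z^0_{c,i},\qquad \Xi_c=(g_c\Pi_cg_c^\top)^{-1/2}g_c\Pi_c. \tag{4}
$$

Here $\Pi_c$ projects onto the orthogonal complement of the rows of all earlier $\Xi_{c'}$ with $c'$ touching $c$. Thus (4) is a Gram–Schmidt process that orthogonalizes only against touching clusters.

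**Theorem 1 (Limit of Training).** (Proof in Appendix A.3.) *Suppose Assumps. 1 and 2 hold and $h\ge\sum_cm_c$. Define $Z^\infty_{c,i}=y_{c,i}\Xi_c$, with idle rows zero. For almost every $Z^0$ there is $\kappa>0$ such that, for all small $\alpha$, flow (1) converges to a point of zero loss and*

$$\|Z(\infty)-Z^\infty\|=O(\alpha^\kappa).$$

*Proof sketch.* Cluster $c$ stays small until about time $\lambda_c^{-1}\log(1/\alpha)$. Until then it follows a nearly linear equation, damped in the embedding directions occupied by touching clusters. Since $u_c$ is positive, damping at even one vertex strictly lowers the growth rate. The cluster therefore emerges along $u_c\otimes g_c\Pi_c$. This direction lies in a manifold of Prop. 1, where Prop. 2 carries it to an exact fit. All errors stay polynomially small in $\alpha$, so they survive the logarithmic waiting times. ∎

### 6.2 Zero-shot transfer analysis

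**Corollary 1 (Feature Connectivity Criterion).** (Proof in Appendix A.3.) *In the setting of Thm. 1, the following hold almost surely.*

(i) *Two non-idle rows $z^\infty_{ki}$ and $z^\infty_{kj}$ are positive multiples of one another if $i$ and $j$ are connected in $G_k$. Otherwise they are linearly independent, and their inner product has a law symmetric about zero.*

(ii) *$\operatorname{rank}Z^\infty=\sum_cm_c$.*

(iii) *Suppose $G$ is connected, has an edge, and every domain carries every feature. Then any $h\ge r$ suffices. If $G$ is not bipartite, every pair transfers. If $G$ is bipartite, every pair from opposite sides transfers.*

For two domains on the side $V^\pm$ of a bipartite graph, the limit in (iii) is $X_i\operatorname{diag}(\tau_k^{\pm2})X_j^\top$, where $\tau_k$ belongs to the cluster of feature $k$. The training data do not identify these scales.

The next two results drop Assumps. 1 and 2.

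**Theorem 2 (Transfer for Nearly Isometric Domains).** (Proof in Appendix A.4.) *Let $G$ be connected and non-bipartite, with $\sum_j\omega_{ij}=1$ for every $i$. There is $\varepsilon>0$, depending only on $\omega$, $r$ and the $d_i$, with the following property. Suppose $\|X_i^\top X_i-I\|\le\varepsilon$ for all $i$, and $h\ge r$. Then for almost every $Z^0$ and all small $\alpha$, flow (1) converges to a point of zero loss, and $\|W(\infty)-XX^\top\|=O(\alpha^\kappa)$ for some $\kappa>0$.*

**Theorem 3 (Mirror-Image Failure).** (Proof in Appendices A.5 and A.6.) *Consider the graph of example (2). There are constants $\eta_0,C>0$ and a neighborhood $\mathcal U$ of its triple $(X_1,B_3,X_3)$ with the following property. Let $(X_1,B,X_3)\in\mathcal U$, let $X_2=\eta B$ with $0<\eta<\eta_0$, and let $h\ge6$. With probability tending to one as $\alpha\to0$, flow (1) converges to a point of zero loss at which*

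$$Z_1Z_3^\top=X_1OX_3^\top,$$

*where $O$ is within $C\eta$ of an orthogonal matrix of determinant $-1$.*

**Remark.** These problems are identifiable. In any zero-loss solution of width two, the loops force $Z_1=X_1O_1$ and $Z_3=X_3O_3$ with $O_1,O_3$ orthogonal. The other two edges give $Z_2=X_2O_1=X_2O_3$. Hence $O_1=O_3$ and $Z_1Z_3^\top=M_{13}$.

**Remark.** Halving the weights of this graph only rescales time and makes Thm. 2 apply. The same graph therefore has an open set of successes and an open set of failures, with every $X_i$ invertible. No criterion based only on the graph and the ranks can decide transfer, even generically.

## 7 Conclusion and future work

For commuting domains without accidental ties, zero-shot transfer from small random weights is decided by the connectivity of each feature's own graph. The whole limit is given by (4). Beyond this class, both transfer and failure occur robustly.

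Our results concern linear encoders, whitened inputs and population gradient flow, and our constants are not explicit in the dimensions. We have not located the boundary between Thms. 2 and 3. Shared trainable layers and softmax losses also remain to be treated.

## A Proofs of Theoretical Results

Write $\ell=\log(1/\alpha)$. Differential inequalities for norms and extreme eigenvalues hold almost everywhere. The flow exists for all $t\ge0$, because

$$
\tfrac12\tfrac{d}{dt}\|Z\|^2=\langle Z,R(0)Z\rangle-\sum_{i,j}\omega_{ij}\|Z_iZ_j^\top\|^2\le\lambda_{\max}(R(0))\|Z\|^2. \tag{5}
$$

### A.1 Standard Facts and Escape Estimates

We use four published results.

**(T1)** (Łojasiewicz, 1984.) A bounded gradient trajectory of a polynomial converges to a critical point. Suppose the polynomial is nonnegative and $\mathcal K$ is a compact set of its zeros. Then there is $\vartheta>0$ such that a trajectory starting within a small distance $\delta$ of $\mathcal K$ has length $O(\delta^\vartheta)$ and converges to a zero.

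**(T2)** (D'Acunto and Kurdyka, 2021.) The length of a gradient trajectory of a polynomial inside a ball is bounded in terms of the radius, the degree and the number of variables alone.

**(T3)** (Hirsch et al., 1977.) Suppose the linearization of a smooth vector field at an equilibrium has one simple eigenvalue greater than $\beta>0$, and all others have real part less than $\beta$. The solutions that approach the equilibrium as $O(e^{\beta t})$, $t\to-\infty$, form a curve tangent to the corresponding eigenvector. This *strong unstable curve* depends continuously on parameters along a smooth family of equilibria.

**(T4)** (Lee et al., 2019.) For a $C^1$ map with everywhere invertible derivative, only a null set of points converges to fixed points at which the derivative has an eigenvalue of modulus greater than one. We apply this to the time-one map of (1).

**Lemma A.1 (Escape Orbit).** *Let $A$ be symmetric with largest eigenvalue $\lambda>0$ and corresponding unit eigenvector $u$. Let $\mathcal N$ be a homogeneous cubic map. Then $\dot\phi=A\phi+\mathcal N(\phi)$ has a solution $\phi(t)=e^{\lambda t}u+O(e^{2\lambda t})$ as $t\to-\infty$. It depends continuously on $(A,u)$, with locally uniform constants.*

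*Proof.* Consider the map $\phi\mapsto e^{\lambda t}u+\int_{-\infty}^te^{(t-s)A}\mathcal N(\phi(s))\,ds$ on the ball $\sup_{t\le-T}e^{-2\lambda t}\|\phi-e^{\lambda t}u\|\le1$. The integral is $O(e^{3\lambda t})$ and the Lipschitz constant is $O(e^{-2\lambda T})$. For large $T$ the map is a contraction, locally uniformly in $(A,u)$. ∎

**Lemma A.2 (Following an Escape Orbit).** *Let $\mu=\lambda_{\max}(R(Z^*))>0$. Let $\tilde Z$ be a bounded solution on $\mathbb R$ with $\tilde Z(t)=Z^*+O(e^{\mu t})$ as $t\to-\infty$. There is $C$ with the following property. If a solution $Z$ satisfies $\|Z(t_0)-\tilde Z(t_0)\|\le\theta e^{\mu t_0}$ at some $t_0\le0$, then*

$$\|Z(t)-\tilde Z(t)\|\le C\theta e^{C\max(t,0)}$$

*for every $t\ge t_0$ at which the right side is less than $1$.*

*Proof.* The Hessian is

$$
\nabla^2L(Z)[\Delta,\Delta]=\tfrac12\sum_{i,j}\omega_{ij}\|\Delta_iZ_j^\top+Z_i\Delta_j^\top\|^2-\langle\Delta,R(Z)\Delta\rangle. \tag{6}
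$$

Let $\Delta=Z-\tilde Z$. While $t\le0$ and $\|\Delta\|\le e^{\mu t}$, the segment from $Z$ to $\tilde Z$ lies within $O(e^{\mu t})$ of $Z^*$. Hence $\frac d{dt}\|\Delta\|\le(\mu+C'e^{\mu t})\|\Delta\|$. This gives $\|\Delta\|\le e^{C'/\mu}\theta e^{\mu t}$, which preserves the condition $\|\Delta\|\le e^{\mu t}$. For $t\ge0$, apply Grönwall's inequality on the unit neighborhood of $\tilde Z$. ∎

**Lemma A.3 (Schur Complement Dynamics).** *Fix a matrix $U$. While $\Gamma=U^\top WU$ is invertible, put $F=WU\Gamma^{-1}$ and $\Sigma=W-F\Gamma F^\top$. Then $U^\top F=I$, $\Sigma\succeq0$ and $\Sigma U=0$. With $K=U^\top RF$ and $\hat R=(I-FU^\top)R$,*

$$
\dot\Gamma=K\Gamma+\Gamma K^\top,\qquad \dot F=RF-FK+\Sigma RU\Gamma^{-1},\qquad \dot\Sigma=\hat R\Sigma+\Sigma\hat R^\top.
$$

*Proof.* We have $\dot W=RW+WR$. Differentiating $\Gamma=U^\top WU$ and $F\Gamma=WU$ gives the first two equations. For the third, differentiate $\Sigma=(I-FU^\top)W(I-UF^\top)$. The terms containing $\dot F$ vanish, because $W(I-UF^\top)=\Sigma$ and $U^\top\Sigma=0$. ∎

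### A.2 Cluster Invariant Manifolds

Put $H_i=\sum_j\omega_{ij}Z_j^\top Z_j\succeq0$. Under Assump. 1, flow (1) reads

$$
\dot Z_{c,i}=\sum_{j\in V_c}(A_c)_{ij}Z_{c,j}-Z_{c,i}H_i, \tag{7}
$$

and an idle row $z$ of domain $i$ satisfies $\dot z=-zH_i$.

*Proof of Prop. 1.* For $i\in V_c$, only $c$ and the clusters touching it contribute to $H_i$. The touching clusters annihilate $b_{c,l}$. Therefore $b_{c,l}^\top H_i=\sum_{j\in V_c}\omega_{ij}(\phi_j^{c,l})^2b_{c,l}^\top$, and (7) reduces to (3). ∎

*Proof of Prop. 2.* Drop the index $c$. Lem. A.1 gives the solution, and it is positive at very negative times. Put $\theta_i=\log(\phi_i/x_i)$ and $s_{ij}=\theta_i+\theta_j$ on edges. Then

$$\dot\theta_i=\sum_j\omega_{ij}x_j^2e^{\theta_j-\theta_i}(1-e^{s_{ij}}).$$

At an index maximizing $|\theta_i|$, every $s_{ij}$ is zero or has the sign of $\theta_i$. So $\max_i|\theta_i|$ does not increase, and the forward orbit stays in a compact subset of the open positive orthant.

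On that subset, the loss $L=\frac14\sum\omega_{ij}x_i^2x_j^2(e^{s_{ij}}-1)^2$ is comparable to $\|s\|^2$. Let $\theta^\perp$ be the component of $\theta$ orthogonal to the kernel of $\theta\mapsto s$. Then $\|\theta^\perp\|\le C\|s\|$, and

$$\langle\nabla_\theta L,\theta^\perp\rangle=\tfrac12\sum\omega_{ij}x_i^2x_j^2e^{s_{ij}}(e^{s_{ij}}-1)s_{ij}\ge\|s\|^2/C.$$

Thus $\|\nabla_\phi L\|^2\ge L/C$, and $\phi$ converges exponentially to a point with $s=0$.

On a connected non-bipartite graph, $s=0$ forces $\theta=0$. On a connected bipartite graph, it forces $\theta=\pm\log\tau$ on the two sides. In that case $\sum_{V^+}\phi_i^2-\sum_{V^-}\phi_i^2$ is conserved and vanishes at $-\infty$, which determines $\tau$. ∎

### A.3 Limit of Training

*Proof of Thm. 1.* The $g_c$ are independent standard Gaussian matrices. Since $h\ge\sum_cm_c$, the rows of $g_c$ are almost surely linearly independent modulo the span of the rows of all earlier $\Xi_{c'}$. The rows of $g_c\Pi_c$ agree with them modulo that span. So (4) is well defined, and all rows of all the $\Xi_c$ are linearly independent. By Assump. 2, touching clusters have orthogonal frames. Fix such a $Z^0$.

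Since $H_i\succeq0$, (7) gives, for all $t\ge0$,

$$
\|Z_c(t)\|=O(\alpha e^{\lambda_ct}),\qquad\text{and idle rows are }O(\alpha). \tag{8}
$$

Let $\mu_1>\dots>\mu_J$ be the distinct values of $\lambda_c$. At level $q$, call a cluster *learned* if $\lambda_c\in\{\mu_1,\dots,\mu_q\}$. Let $Z^{(q)}$ equal $Z^\infty$ on learned clusters and zero elsewhere. Then $R(Z^{(q)})$ is the direct sum of a zero matrix and the $A_c$ of the unlearned clusters.

We prove by induction that there are $\kappa_q>0$ and a time $s_q=\sigma_q\ell$, with $\sigma_q<1/\mu_{q+1}$ when $q<J$, such that every learned cluster satisfies:

- (a) $Z_c(s_q)=Z_c^\infty+O(\alpha^{\kappa_q})$;
- (b) uniformly on $[0,s_q]$, $Z_c=O(1)$ and $Z_c(I-\Xi_c^\top\Xi_c)=O(\alpha^{\kappa_q})$.

For $q=0$, take $s_0=0$ and $\kappa_0=1$. Assume the claim for some $q<J$. Put $\mu=\mu_{q+1}$ and $T=\ell/\mu$. Let $\rho=\alpha^\kappa$, and define $s$ by $\alpha e^{\mu s}=\rho$. We take $0<\kappa\le\kappa_q/2$ so small that $s-s_q\ge(T-s_q)/2$. We will decrease $\kappa$ once more below. By (8), all unlearned rows are $O(\rho)$ on $[0,s]$.

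**Step 1: learned clusters stay in place.** Let $Z_{\rm old}$ collect the learned rows. Let $L_{\rm old}$ be the part of the loss whose entries involve two learned rows. On edges, the target between a learned row and an unlearned row is zero. So while $Z_{\rm old}$ is bounded,

$$\dot Z_{\rm old}=-\nabla L_{\rm old}+O(\rho^2),\qquad \dot L_{\rm old}\le-\tfrac12\|\dot Z_{\rm old}\|^2+O(\rho^4).$$

By (a), $L_{\rm old}(s_q)=O(\rho^4)$. Hence $\int_{s_q}^s\|\dot Z_{\rm old}\|^2dt=O(\ell\rho^4)$. The Cauchy–Schwarz inequality gives

$$
Z_{\rm old}(t)=Z^\infty_{\rm old}+O(\ell\rho^2)\qquad(s_q\le t\le s), \tag{9}
$$

which also preserves boundedness.

**Step 2: the direction of a new cluster.** Let $\lambda_c=\mu$. Write $\Pi=\Pi_c$, $\Pi'=I-\Pi$ and $D_i=\Pi'H_i\Pi'$. By (b), (8) and (9), $H_i\Pi=O(\ell\rho^2)$ on $[0,s]$ for $i\in V_c$. Hence $H_i-D_i=O(\ell\rho^2)$.

Let $\bar Z$ solve the linear equation obtained from (7) by replacing $H_i$ with $D_i(t)$, with $\bar Z(0)=Z_c(0)$. Its propagator over a time interval of length $t$ has norm at most $e^{\mu t}$. Duhamel's formula and (8) give

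$$Z_c(s)-\bar Z(s)=O(\ell^2\rho^3).$$

The parts $\bar Z\Pi$ and $\bar Z\Pi'$ evolve separately. The first is undamped. Since $\mu$ is a simple eigenvalue of $A_c$,

$$\bar Z(s)\Pi=\rho\,\big(u_c\otimes g_c\Pi+O(\alpha^\delta)\big)$$

for some $\delta>0$ independent of $\kappa$.

For the second part, note that on $[s_q,s]$ we have $D_i=D_i^*+o(1)$, where

$$D_i^*=\sum_{c'\text{ learned}}\ \sum_{j\in V_{c'}}\omega_{ij}y_{c',j}^2\,\Xi_{c'}^\top\Xi_{c'}.$$

For nonzero $\Delta=\Delta\Pi'$, we claim that

$$\sum_{i,j}(A_c)_{ij}\langle\Delta_i,\Delta_j\rangle-\sum_i\langle\Delta_i,\Delta_iD_i^*\rangle<\mu\|\Delta\|^2.$$

The weak inequality is clear. Equality would require $\Delta=u_c\otimes\xi$ and, because $u_c>0$, also $\xi D_i^*=0$ for every $i\in V_c$. Then $\xi$ is orthogonal to the frame of every learned cluster touching $c$. So $\xi=\xi\Pi'=0$, a contradiction.

Thus $\bar Z\Pi'$ grows at a rate below $\mu$ by a fixed amount, for a time of at least $(T-s_q)/2$. After decreasing $\delta$, still independently of $\kappa$, we get $\bar Z(s)\Pi'=O(\rho\alpha^\delta)$.

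By (8), a cluster with $\lambda_c<\mu$ has size $O(\alpha^{1-\lambda_c/\mu})$ at time $s$. For small enough $\kappa$, these estimates combine to

$$
Z(s)=Z^{(q)}+\rho\sum_{c:\lambda_c=\mu}u_c\otimes g_c\Pi_c+O(\ell\rho^2), \tag{10}
$$

where each summand occupies the rows of its own cluster.

**Step 3: transition to the next level.** For $\lambda_c=\mu$, take a singular value decomposition $g_c\Pi_c=\sum_l\nu_la_lb_l^\top$, and put

$$\tilde Z_{c,i}(t)=\sum_l\phi_{c,i}(t+\mu^{-1}\log\nu_l)\,a_lb_l^\top.$$

Keep all other rows of $\tilde Z$ equal to those of $Z^{(q)}$. By Props. 1 and 2, $\tilde Z$ is a bounded solution. It converges exponentially to $Z^{(q+1)}$, because $\sum_la_lb_l^\top=\Xi_c$.

By (10), $Z(s)-\tilde Z(s-T)=O(\ell\rho^2)$. Lem. A.2 with $\theta=O(\ell\rho)$ gives

$$Z(T+t)-\tilde Z(t)=O(\ell\rho\, e^{C\max(t,0)})\qquad(t\ge s-T),$$

as long as this bound is small. Set $s_{q+1}=T+\kappa'\ell$ with $\kappa'>0$ small enough. Then the error is at most a positive power of $\alpha$ on $[s,s_{q+1}]$, and (a) follows.

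Property (b) follows on $[s,s_{q+1}]$ from the same comparison. Before time $s$, it follows from (8) for new clusters, and from (9) and the induction hypothesis for old ones. This completes the induction.

At level $J$, we have $Z(s_J)=Z^\infty+O(\alpha^{\kappa_J}+\alpha)$ and $L(Z^\infty)=0$. Fact (T1) finishes the proof. ∎

*Proof of Cor. 1.* Within a cluster, the rows of one feature are positive multiples of one row of $\Xi_c$. All rows of all the $\Xi_c$ are linearly independent, as shown above. Replacing $g_c$ by $-g_c$ preserves the law of the initialization, negates $\Xi_c$, and changes no other frame. This proves (i) and (ii).

In (iii), all clusters touch and $\sum_cm_c=r$, so the frames are mutually orthogonal. For the stated pairs, $y_{c,i}y_{c,j}=x_{c,i}x_{c,j}$. ∎

### A.4 Transfer for Nearly Isometric Domains

*Proof of Thm. 2.* On vectors of mean zero, the matrix $\omega$ has operator norm $1-\gamma$ for some $\gamma>0$. Choose bases in which $X_i=J_i+O(\varepsilon)$, where $J_i=[I_r;0]$. Let $\mathbf J$ stack the $J_i$.

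Apply Lem. A.3 with $U=\mathbf J/n$, and write $F=\mathbf J+E$. Let $e_i=J_i^\top E_i$ and $\sigma_i=e_i+e_i^\top$, and let $E'$ collect the remaining rows of $E$. Since $U^\top F=I$, we have $\sum_ie_i=0$. Define

$$\|E\|_*=\|\sigma\|+\tfrac\gamma8\|e\|+\|E'\|,\qquad \varrho=\operatorname{tr}\Sigma/\lambda_{\min}(\Gamma).$$

Fix a small $\delta>0$, put $\varepsilon=\delta^2$, and consider the region

$$
\|E\|_*\le\delta,\qquad\varrho\le\delta^2,\qquad0\prec\Gamma\preceq(1+\delta)I. \tag{11}
$$

**Step 1: entering the region.** The matrix $R(0)$ has $r$ eigenvalues $1+O(\varepsilon)$, with eigenspace within $O(\varepsilon)$ of the range of $\mathbf J$. Its other eigenvalues are at most $1-\gamma+O(\varepsilon)$. Let $F_0=\mathbf J+O(\varepsilon)$ be the basis of this eigenspace with $U^\top F_0=I$.

Almost surely, the projection of $Z^0$ onto this eigenspace has rank $r$. Then $\bar Z=e^{tR(0)}Z^0$ satisfies

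$$\|\bar Z-F_0U^\top\bar Z\|=o\big(\sigma_{\min}(U^\top\bar Z)\big)\qquad(t\to\infty).$$

So along $\bar Z$ we have $F\to F_0$ and $\varrho\to0$. Both quantities are invariant under scaling, and $Z(t)/\alpha\to\bar Z(t)$ for fixed $t$. Hence (11) holds strictly at a fixed time $t_0$ for all small $\alpha$.

**Step 2: staying in the region.** In (11), expanding $R_{ij}=\omega_{ij}(M_{ij}-F_i\Gamma F_j^\top-\Sigma_{ij})$ gives

$$(RF)_i=J_i\big(I+(\omega e)_i-\Gamma(\omega\sigma)_i\big)-F_i\Gamma+O(\delta^2).$$

Averaging yields $K=I-\Gamma+O(\delta^2)$. By Lem. A.3, each extreme eigenvalue $\lambda$ of $\Gamma$ satisfies

$$
\dot\lambda=2\lambda\big(1-\lambda+O(\delta^2)\big). \tag{12}
$$

This preserves the last condition in (11). Lem. A.3 also gives, with errors $O(\delta^2)$,

$$
\dot E'=-E',\qquad \dot e=-e+\omega e-\Gamma(\omega\sigma),\qquad \dot\sigma=-\sigma+\omega\sigma-\Gamma(\omega\sigma)-(\omega\sigma)\Gamma.
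$$

The map $S\mapsto S-\Gamma S-S\Gamma$ has norm at most $1+2\delta$. So for small $\delta$,

$$\tfrac d{dt}\|\sigma\|\le-\tfrac\gamma2\|\sigma\|+O(\delta^2),\qquad \tfrac d{dt}\|e\|\le-\gamma\|e\|+2\|\sigma\|+O(\delta^2).$$

Hence $\frac d{dt}\|E\|_*\le-\frac\gamma4\|E\|_*+O(\delta^2)$, which preserves the first condition in (11).

Finally, $\Sigma\mathbf J=0$ and $R_{ij}=\omega_{ij}J_i(I-\Gamma)J_j^\top+O(\delta)$. Therefore

$$\tfrac d{dt}\operatorname{tr}\Sigma\le\big(2(1-\gamma)\|I-\Gamma\|_{\rm op}+O(\delta)\big)\operatorname{tr}\Sigma.$$

Together with (12), this gives

$$\dot\varrho\le\big(-2\gamma(1-\lambda_{\min}(\Gamma))+O(\delta)\big)\varrho.$$

Thus (11) holds, and $\dot\varrho\le-\gamma\sqrt\delta\,\varrho$, until the time $T$ at which $\lambda_{\min}(\Gamma)=1-\sqrt\delta$. By (12), $T$ is finite. Since $\Gamma(t_0)=O(\alpha^2)$, it is at least a constant multiple of $\ell$. So $\Sigma(T)=O(\alpha^{2\kappa})$ for some $\kappa>0$.

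**Step 3: convergence.** The matrix $Z'=FU^\top Z(T)$ has rank $r$, and $\|Z(T)-Z'\|^2=\operatorname{tr}\Sigma(T)$. Moreover $Z'=F\Gamma^{1/2}\Xi$, where $\Xi$ has orthonormal rows and $F\Gamma^{1/2}=X+O(\sqrt\delta)$.

In width $r$, the set $\{XO:O^\top O=I\}$ is a nondegenerate manifold of minima. Indeed, by (6), a null direction of the Hessian at $X$ satisfies $\Delta_iX_j^\top+X_i\Delta_j^\top=0$ on edges. This forces $\Delta_i=X_i\Omega_i$ with $\Omega_i=-\Omega_j^\top$. On a connected non-bipartite graph, all $\Omega_i$ are then one antisymmetric matrix.

This manifold therefore attracts a neighborhood exponentially, with a radius that is uniform for $X$ near $\mathbf J$. For small $\delta$, the flow from $Z'$ converges exponentially to a point with $W=XX^\top$.

By Grönwall's inequality, the true flow follows it for a time $\kappa'\ell$ with polynomially small error, if $\kappa'>0$ is small. Apply (T1) to the compact set $\{Z:W=XX^\top\}$. ∎

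### A.5 Reaching the Wrong Orientation

Write $P=Z_1$, $Y=Z_2$ and $Q=Z_3$. The rows of $P$ are $p_1,p_2$ and those of $Q$ are $q_1,q_2$. Take $\mathcal U$ small. After rotating the bases of domains 1 and 3, we have

$$M_{11}=S_P=\operatorname{diag}(a_1,a_2),\qquad M_{33}=S_Q=\operatorname{diag}(a_3,a_4),$$

with $(a_1,a_2,a_3,a_4)$ close to $(4,3,2,1)$. Also $M_{12}=\eta N_P$ and $M_{32}=\eta N_Q$, where $N_P$ and $N_Q$ have positive entries, and $\det X_1\det X_3<0$. The flow is

$$
\dot P=R_PP+B_PY,\qquad\dot Q=R_QQ+B_QY,\qquad\dot Y=B_P^\top P+B_Q^\top Q, \tag{13}
$$

where $R_P=S_P-PP^\top$, $B_P=\eta N_P-PY^\top$, and likewise for $Q$. Below, $o(1)$ refers to $\eta\to0$, uniformly over $\mathcal U$.

**Lemma A.4 (Wrong Orientation).** *There is $C$ such that, for small $\eta$, almost every $Z^0$ and every $\epsilon>0$, the following holds for all small $\alpha$. At some time, $W$ is within $\epsilon$ of $\hat Z\hat Z^\top$. Here $\hat Z$ is a fixed point of the width-two flow, independent of $\alpha$ and $\epsilon$, with $L(\hat Z)\le C\eta^2$ and $\det(\hat P\hat Q^\top)>0$.*

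*Proof.* We construct two consecutive orbits and then show that training follows them.

**Step 1: the first orbit.** The matrix $R(0)$ is nonnegative and irreducible. Its two largest eigenvalues $\lambda_1,\lambda_2$ are simple and close to $a_1,a_2$. Their eigenvectors $u,u'$ are close to the coordinate vectors of $p_1,p_2$, and $u>0$.

Let $\phi=(p,y,q)\in\mathbb R^6$ be the width-one solution of Lem. A.1. It satisfies

$$
\begin{aligned}
\dot p&=(S_P-|p|^2-|y|^2)p+\eta N_Py,\\
\dot y&=\eta(N_P^\top p+N_Q^\top q)-(|p|^2+|q|^2)y,\\
\dot q&=(S_Q-|q|^2-|y|^2)q+\eta N_Qy,
\end{aligned}
$$

so it stays positive. The loss bounds $p$ and $q$.

At $\eta=0$, only the first coordinate is nonzero, and it increases to $\sqrt{a_1}$. By Lem. A.1, $e^{-\lambda_1t}\phi(t)$ is continuous in $\eta$, uniformly on each half-line $(-\infty,T]$. Take $T$ large. After time $T$, while $|p|\ge1$, we have $|y|\le\max(|y(T)|,C\eta)$. So $p$ follows an $o(1)$ perturbation of a flow for which $(\sqrt{a_1},0)$ is exponentially stable. It follows that, uniformly for $t\in\mathbb R$,

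$$
|p_2|+|y|=o(1),\qquad |\phi|\le C,\qquad|\phi|\le Cp_1. \tag{14}
$$

By (T1), $\phi$ converges to a critical point $z^*\ge0$, whose $p$-part is $(\sqrt{a_1},0)+o(1)$. Irreducibility makes $z^*$ strictly positive. The equation for $q_1$ then gives $|q|^2+|y|^2>a_3$ at $z^*$. Since $(S_Q-|q|^2)q=o(1)$ there,

$$z^*=(\sqrt{a_1},0,0,0,\sqrt{a_3},0)+o(1).$$

At $\eta=0$, the width-one Hessian at this point has eigenvalues $2a_1$, $a_1-a_2$, $a_1+a_3$ (twice), $2a_3$ and $a_3-a_4$. So $z^*$ is a locally unique critical point and a nondegenerate minimum, uniformly for small $\eta$.

**Step 2: the second orbit.** Work in width two, and substitute $Y=\eta\tilde Y$ and $q_2=\eta^2\tilde q_2$. System (13) remains polynomial in the new variables and $\eta$. Let $n_1,n_2$ be the rows of $N_Q$. At $\eta=0$ the system is

$$
\begin{aligned}
\dot P&=(S_P-PP^\top)P,&\dot{\tilde Y}&=N_P^\top P+n_1^\top q_1-\tilde Y(P^\top P+q_1^\top q_1),\\
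\dot q_1&=(a_3-|q_1|^2)q_1,&\dot{\tilde q}_2&=\tilde q_2(a_4I-q_1^\top q_1)+n_2\tilde Y.
\end{aligned}
$$

In width one, this system has a nondegenerate equilibrium with $p=(\sqrt{a_1},0)$ and $q_1=\sqrt{a_3}$. By local uniqueness, its continuation in $\eta$ is the rescaled $z^*$.

Append a zero second column. At $\eta=0$, the linearization is stable in the first column and has eigenvalues $a_2,a_4,0,0,0,0$ in the second. By (T3), there is a strong unstable orbit $\psi$, continuous in $\eta$ in the rescaled variables. We take the branch on which $P_{22}$ starts positive.

At $\eta=0$ this orbit is explicit. The first column is constant, $q_1=(\sqrt{a_3},0)$, and $P=\operatorname{diag}(\sqrt{a_1},g)$, where $g$ increases from $0$ to $\sqrt{a_2}$. The second column $\upsilon$ of $\tilde Y$ and the second entry $\chi$ of $\tilde q_2$ satisfy

$$\dot\upsilon=g\,N_P^\top(0,1)^\top-g^2\upsilon,\qquad \chi(t)=\int_{-\infty}^te^{a_4(t-s)}n_2\upsilon(s)\,ds,$$

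with $\upsilon(-\infty)=0$. Hence $\upsilon$ is positive and bounded, and $\chi\to+\infty$. The loss tends to $a_4^2/4$.

Choose $\delta_1>0$ so small that, on the set $\{L\le a_4^2/4+\delta_1\}$:

- $\sigma_{\min}(P)$ is bounded below by a positive constant;
- $|\det Q|\le\delta_1$ implies $\operatorname{tr}R_Q\ge a_4/2$.

The first is possible because $a_2>a_4$. The second follows by compactness, since for $\delta_1=0$ the conditions force $QQ^\top=\operatorname{diag}(a_3,0)$.

Take $T$ large and then $\eta$ small, so that $\psi(T)$ lies in this set. For $t\ge T$ we have $\frac d{dt}\|\tilde Y\|\le C-\|\tilde Y\|/C$. So $\tilde Y$ is bounded by a constant independent of $T$, and (13) gives

$$
\left|\tfrac d{dt}\det Q-(\operatorname{tr}R_Q)\det Q\right|\le C_1\eta^2,
$$

with $C_1$ independent of $T$. Consequently, $\frac d{dt}\det Q\ge C_1\eta^2$ whenever $4C_1\eta^2/a_4\le\det Q\le\delta_1$.

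At time $T$, $\det Q=\eta^2(\sqrt{a_3}\,\chi(T)+o(1))$. This exceeds $4C_1\eta^2/a_4$ if $T$ was chosen large enough. By (T1), $\psi$ converges to a critical point $\hat Z$. By the preceding paragraph, $\det\hat Q\ge\delta_1$. Also $\det\hat P>0$, since $P$ never becomes singular after time $T$.

At $\hat Z$, the matrices $Y,B_P,B_Q$ are $O(\eta)$, and $P,Q$ have bounded inverses. Stationarity in (13) then gives $R_P,R_Q=O(\eta^2)$. Hence $L(\hat Z)=O(\eta^2)$.

**Step 3: training follows the first orbit.** Fix a small $\eta$. Almost surely, $u^\top Z^0$ and $u'^\top Z^0$ are linearly independent. By (5) and Duhamel's formula,

$$
Z(t)=\alpha e^{tR(0)}Z^0+O(\alpha^3e^{3\lambda_1t}). \tag{15}
$$

Define $t_1$ by $\alpha e^{\lambda_1t_1}|u^\top Z^0|=1$, and let $\xi=u^\top Z^0/|u^\top Z^0|$. Apply (15) at time $t_1/2$ and then Lem. A.2. This shows that $Z(t_1+t)\to\phi(t)\xi$ as $\alpha\to0$, locally uniformly in $t$.

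**Step 4: training follows the second orbit.** Apply Lem. A.3 with $U$ the coordinate vector of $p_1$. Write $W=zz^\top+\Sigma$, where $z=F\Gamma^{1/2}$. Then

$$
\dot z=Rz+\Sigma RU/z_1,\qquad\dot\Sigma=\hat R\Sigma+\Sigma\hat R^\top, \tag{16}
$$

and $\Sigma$ is supported on the other five coordinates. Suppose that

$$
\eta,\ |p_2|,\ \|Y\|\le\delta,\qquad\|Z\|\le C,\qquad\|Z\|\le C|p_1|. \tag{17}
$$

Then on these five coordinates, $\hat R=\operatorname{diag}(a_2,0,0,R_Q)+O(\delta)$, and $R_Q\preceq a_3I$. Let $\sigma$ be the diagonal entry of $\Sigma$ at $p_2$, and let $\sigma'=\operatorname{tr}\Sigma-\sigma$. We obtain

$$\dot\sigma=2a_2\sigma+O(\delta)\operatorname{tr}\Sigma,\qquad\dot\sigma'\le2a_3\sigma'+O(\delta)\operatorname{tr}\Sigma.$$

Fix $\delta$ small, independently of $\eta$. Under (17), the inequality $\sigma'\le\sigma$ is then preserved, and $\dot\sigma\ge\beta\sigma$ with $\beta=a_2+a_3$.

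This inequality holds initially. Indeed, if $\zeta_k$ denotes the $k$-th row of $Z$, then $|p_1|^2\Sigma_{kk}=\|p_1\wedge\zeta_k\|^2$. For $e^{tR(0)}Z^0$, the leading term of $p_1\wedge\zeta_k$ is

$$e^{(\lambda_1+\lambda_2)t}(u_1u'_k-u_1'u_k)\,(u^\top Z^0)\wedge(u'^\top Z^0).$$

The coefficient $u_1u'_k-u_1'u_k$ is $1+o(1)$ for the row $p_2$ and $o(1)$ for the others. So $\sigma'<\sigma$ at a large fixed time $t_0$, for all small $\alpha$.

By (14), (15) and Step 3, condition (17) holds on $[t_0,t_1+T]$ for each fixed $T$ and all small $\alpha$. Near $(z^*,0)$, nondegeneracy and (16) give

$$
\tfrac d{dt}|z-z^*|\le-|z-z^*|/C+C\operatorname{tr}\Sigma. \tag{18}
$$

Fix a small $\delta_2>0$, and take $T$ so large that $|\phi(T)-z^*|<\delta_2$. By (18), condition (17) persists until the finite time $t_2$ at which $\sigma=\delta_2$. Since $\Sigma(t_1+T)\to0$, we have $t_2-t_1\to\infty$ as $\alpha\to0$.

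On $[t_1+T,t_2]$ we have $\operatorname{tr}\Sigma(t)\le2\delta_2e^{\beta(t-t_2)}$. With (18), this shows that every subsequential limit of $(z,\Sigma)(t_2+\cdot)$ approaches $(z^*,0)$ as $O(e^{\beta t})$, $t\to-\infty$.

The linearization of (16) at $(z^*,0)$ is block triangular. Its $z$-block is stable. The eigenvalues of its $\Sigma$-block are sums of two eigenvalues of $\hat R$. One is $2a_2+o(1)>\beta$, and the others have real part at most $a_2+a_4+o(1)<\beta$.

By (T3), each such limit lies on the strong unstable curve. The tangent of this curve has $\sigma\ne0$, so only one of its two branches has $\Sigma\succeq0$.

The orbit $\psi\psi^\top$ lies on that branch too. Its $\Sigma$ is quadratic in the distance from the equilibrium, hence $O(e^{\beta t})$, and (18) gives the same bound for $z-z^*$. So every subsequential limit is a time shift of $\psi\psi^\top$. Continuity of the flow over bounded times completes the proof. ∎

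### A.6 Persistence of the Wrong Orientation

In width at least three, a plane can reverse its orientation by rotating through an extra dimension. The next lemma rules this out. Let $P^+=P^\top(PP^\top)^{-1}$ and $\Pi=I-P^+P$. Put $\Phi=Q\Pi$, $\Upsilon=Y\Pi$ and $m=\|\Phi\|+\|\Upsilon\|$.

**Lemma A.5 (The Two Planes Stay Together).** *There are $\delta_0,C>0$, uniform over $\mathcal U$ and $h$, with the following property. Suppose $\eta\le\delta\le\delta_0$, and at some time $L\le\delta^2$ and $m\le\delta$. Then at all later times $Z$ is bounded, $m^2\le C\delta$, and $\det(PQ^\top)$ keeps its sign.*

*Proof.* The rows of $Z$ stay in their initial span, so we may assume $h\le6$. Since $L\le\delta^2$ from now on, the singular values of $P$ and $Q$ stay in a fixed compact subset of $(0,\infty)$. Also $PY^\top$ and $QY^\top$ stay $O(\delta)$.

Put $K=QP^+$ and $\Lambda=YP^+$, so that $Q=KP+\Phi$ and $Y=\Lambda P+\Upsilon$. Then

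$$
\Lambda=O(\delta),\qquad\Phi\Upsilon^\top=QY^\top-KPY^\top=O(\delta). \tag{19}
$$

Work until $m$ first reaches a small constant $m_0$. Up to that time, $Z$ stays in a fixed ball. The matrix $K$ has a bounded inverse, because $KPP^\top K^\top=QQ^\top-\Phi\Phi^\top$.

Let $v=\|\dot Z\|$. Then $\dot K$ and $\dot\Pi$ are $O(v)$. From (13),

$$\dot Y\Pi=B_Q^\top\Phi,\qquad\dot YP^+=B_P^\top+B_Q^\top K,\qquad\dot QP^+=R_QK+B_Q\Lambda.$$

Therefore

$$B_Q^\top\Phi=O(v),\qquad B_P=-K^\top B_Q+O(v),\qquad R_Q=-B_Q\Lambda K^{-1}+O(v).$$

Since $R_Q$ is symmetric, we may transpose the last relation. This gives

$$R_Q\Phi=-K^{-\top}\Lambda^\top B_Q^\top\Phi+O(mv)=O((m+\delta)v).$$

Differentiating $P\Pi=0$ gives $P\dot\Pi=-\dot P\Pi$. Also $\dot P\Pi=B_P\Upsilon$ and $\dot Q\Pi=R_Q\Phi+B_Q\Upsilon$. Hence

$$
\begin{aligned}
\dot\Phi&=(\dot Q-K\dot P)\Pi+\Phi\dot\Pi=(I+KK^\top)B_Q\Upsilon+O((m+\delta)v),\\
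\dot\Upsilon&=(\dot Y-\Lambda\dot P)\Pi+\Upsilon\dot\Pi=B_Q^\top\Phi+O((m+\delta)v).
\end{aligned}
$$

Let $H=(I+KK^\top)^{-1}$ and $\mathcal J=\Phi^\top H\Phi-\Upsilon^\top\Upsilon$. The leading terms cancel in $\dot{\mathcal J}$, leaving $\|\dot{\mathcal J}\|\le C(m^2+\delta^2)v$. By (19),

$$\|\mathcal J\|^2=\|\Phi^\top H\Phi\|^2+\|\Upsilon^\top\Upsilon\|^2-2\|H^{1/2}\Phi\Upsilon^\top\|^2\ge m^4/C-C\delta^2.$$

Thus $m^2\le C(\|\mathcal J\|+\delta)$, and

$$\tfrac d{dt}(\|\mathcal J\|+\delta)\le C(\|\mathcal J\|+\delta)\,v.$$

By (T2), $\int v\,dt$ is bounded independently of $\eta$,$\delta$ and the elapsed time. Grönwall's inequality gives $m^2\le C\delta$. For small $\delta_0$, the value $m_0$ is therefore never reached.

Finally, $PQ^\top=PP^\top K^\top$ stays uniformly invertible, so its determinant keeps its sign. ∎

*Proof of Thm. 3.* Near $\hat Z\hat Z^\top$, the quantities $L$, $m$ and $\det(PQ^\top)$ are continuous functions of $W$. At $\hat Z$ we have $m=0$, since it has width two.

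Take $\eta_0$ small. By Lem. A.4, for almost every $Z^0$ and all small $\alpha$, the flow reaches a point with $\det(PQ^\top)>0$ at which Lem. A.5 applies with $\delta=O(\eta)$. By that lemma and (T1), it converges to a critical point with $\det(PQ^\top)>0$ and $\|\Phi\|^2=O(\eta)$. In particular, this event has probability tending to one.

For $h\ge6$, every critical point of positive loss is a strict saddle, by the argument of Du and Lee (2018). To see this, note that a critical point has $RZ=0$.

- If $Z$ has rank six, then $R=0$ and the loss is zero.
- Otherwise $Z\xi=0$ for some unit vector $\xi$. By (6) with $\Delta=\nu\xi^\top$, a positive semidefinite Hessian forces $R\preceq0$. Together with $RW=0$, this makes $W$ a minimizer of the convex loss over positive semidefinite matrices. That minimum is zero.

By (T4), for each fixed $\alpha$, convergence to a strict saddle has probability zero. So the limit has zero loss with probability tending to one.

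At such a limit, $PP^\top=X_1X_1^\top$ and $QQ^\top=X_3X_3^\top$. The matrix $O=X_1^{-1}PQ^\top X_3^{-\top}$ therefore satisfies

$$O^\top O=I-X_3^{-1}\Phi\Phi^\top X_3^{-\top},\qquad\text{so}\qquad\|O^\top O-I\|\le C\eta.$$

Its determinant is negative, because $\det(PQ^\top)>0$ and $\det X_1\det X_3<0$. Its orthogonal polar factor is the required reflection. ∎
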